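# How Far Can the Exploration Rate Be Tuned in Multiclass Bandit Prediction? A $T^{3/5}$ Schedule and Lower Bounds for Banditron in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Banditron balances exploration and exploitation through a rate $\gamma_t$. Valizadegan, Jin and Wang proposed learning this rate from past performance, and obtained the same $O(T^{2/3})$ hinge-loss regret as with a constant rate. We ask how much the choice of $\gamma_t$ alone can achieve on sequences fixed in advance. Drawing $\gamma_t$ uniformly from $[T^{-3/5},T^{-2/5}]$ gives regret $\tilde O(\sqrt d\,T^{3/5})$ in dimension $d$, for a fixed number of classes $K$ and a bounded comparator. In fixed dimension $d\ge3$, the exponent $3/5$ is optimal among all schedules, however adaptive, that choose $\gamma_t$ before seeing the current instance and keep it above a constant times $(K/T)^{4/5}$. In contrast, the three schedules of Valizadegan et al., with power support functions of any exponents, have regret $\Omega(T^{2/3})$ in dimension three against a comparator of norm $O(\sqrt{\ln T})$.

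**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Theory, Algorithms

**Keywords:** Banditron, Exploration Schedules, Lower Bounds, Random Step Sizes

## 1. INTRODUCTION

A learner that is only told whether its prediction was right must sometimes predict a label it does not believe. Such exploration costs mistakes now, but it supplies the information needed to avoid mistakes later. How often to explore is a basic design decision in learning from bandit feedback.

In Banditron [7] this decision is a single number. With probability $\gamma_t$ the algorithm predicts a random label, and otherwise it follows a linear classifier trained by importance-weighted Perceptron updates. With the best constant rate, its expected number of mistakes exceeds the hinge loss of a bounded linear comparator by $O(T^{2/3})$.

Valizadegan, Jin and Wang [9] proposed three schedules that adjust $\gamma_t$ to the successes and failures observed so far. Their bounds remain $O(T^{2/3})$, and they remark that bounds of this kind are often loose. This leaves two questions. Are their schedules better than their analysis? Can any schedule improve the exponent?

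We study both questions in the setting of [9], where the sequence of examples is fixed before the run. We change nothing in Banditron except $\gamma_t$.

- **Randomizing the rate improves the exponent.** If $\gamma_t$ is uniform on $[T^{-3/5},T^{-2/5}]$, the regret against comparators of norm at most $B\ge1$ is $O(K\sqrt d\,B^3T^{3/5}\ln^2T)$ (Theorem 2). Unlike the $T^{2/3}$ bound, this depends on the dimension.
- **Learning the rate does not improve it further.** Consider any schedule that chooses $\gamma_t$ before seeing $x_t$. Suppose that it keeps $\gamma_t\ge C(K/T)^{4/5}$, or that it keeps the objective minimized in [9] at $o(T^{8/5})$. Then its regret is $\Omega(T^{3/5})$ in dimension three (Theorem 3 and Corollary 4).
- **Steady rates cannot reach it.** If $\gamma_t$ stays within a constant factor of one level, which is at least $CK\ln^2T/T$, the regret is $\Omega(K^{1/3}T^{2/3})$ in dimension three against a comparator of norm $O(\sqrt{\ln T})$ (Theorem 5). It follows that the exponents proved in [9] for power support functions cannot be lowered (Corollary 6).

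The reason for the improvement is that $\gamma_t$ also sets a step size: a successful exploration moves the classifier by $K/\gamma_t$ times the instance. When all these jumps have about the same size, a fixed sequence can keep its noisy examples many jumps away from being classified correctly. A uniformly random rate produces jumps of all sizes, at only a logarithmic cost in variance. Some noisy examples are then classified correctly, and on each of them the comparator pays hinge loss while the classifier makes no mistake.

Section 2 discusses earlier work. After the preliminaries in Section 3.1, the three results are proved in Sections 3.2, 3.3 and 3.4. Section 4 applies them to the schedules of [9], and Section 5 lists what remains open.

## 2. RELATED WORK

Kakade et al. [7] introduced Banditron and the potential argument from which we start. The problem of learning its rate comes from [9]. Later algorithms reach regret of order $\sqrt T$ by changing the update. SOBA [2] does so, up to logarithms, for a family of losses interpolating between the hinge and the squared hinge, and it also has an adaptive rate. Gaptron and Gappletron [10, 11] do so with no dependence on the dimension, using exploration that depends on the current margin. Theorem 2 does not compete with these algorithms. It concerns what scheduling alone can do, for which the best bound we know of was $O(T^{2/3})$.

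Turning the gap between surrogate loss and mistakes into a negative term in the regret is the idea of van der Hoeven [10]. We obtain such a term from the sizes of the updates, without changing the prediction rule. Altschuler and Parrilo [1] showed that random step sizes accelerate gradient descent on separable convex functions. Theorem 2 is similar in spirit, although its mechanism is different.

Earlier lower bounds do not apply to our question. The bound of [3] for learners that ignore their failed predictions excludes Banditron, which updates on them. The $\sqrt T$ bound of [11] uses a different feedback graph. Lower bounds of order $T^{2/3}$ are known for Exp3 against adaptive adversaries [5], for WSU-UX [8], and for bandits that learn only while exploring [4]. These concern multi-armed bandits, where there is no surrogate gap to overcome.

## 3. LIMITS OF THE TRADEOFF BETWEEN EXPLORATION AND EXPLOITATION

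### 3.1 Preliminaries

There are $K\ge2$ classes, and $\|x_t\|\le1$. A classifier is a matrix $W=(w_1,\dots,w_K)\in\mathbb R^{d\times K}$, and $\|W\|$ is its Frobenius norm. We write $[\cdot]$ for an indicator and $z_+=\max(z,0)$. Algorithm 1 is Banditron with the update of [7].

**Algorithm 1: Banditron with a schedule**

Set $W^0=0$. For $t=1,\dots,T$:

1. Receive $x_t$ and let $\hat y_t=\arg\max_k w_k^{t-1}\cdot x_t$, breaking ties toward the smallest index.
2. Choose $\gamma_t\in(0,1/2]$.
3. With probability $\gamma_t$ draw $\tilde y_t$ uniformly from the $K$ labels, and otherwise set $\tilde y_t=\hat y_t$. Let $p_k$ be the probability that $\tilde y_t=k$.
4. Predict $\tilde y_t$, observe $[\tilde y_t=y_t]$, and put $\xi_t=[\tilde y_t=y_t]/p_{\tilde y_t}$.
5. Add $\xi_tx_t$ to $w_{\tilde y_t}$ and subtract $x_t$ from $w_{\hat y_t}$.

For a comparator $U=(u_1,\dots,u_K)$, the margin is $m_t=u_{y_t}\cdot x_t-\max_{k\ne y_t}u_k\cdot x_t$ and the hinge loss is $\ell_t(U)=(1-m_t)_+$. The regret on a fixed sequence is
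$$R(U)=\mathrm E\sum_{t=1}^T[\tilde y_t\ne y_t]-\sum_{t=1}^T\ell_t(U).$$
We abbreviate
$$I_t=[\hat y_t\ne y_t],\qquad \Lambda_t=K/\gamma_t\ge4,\qquad v_t(W)=\max_k(w_k-w_{y_t})\cdot x_t\ge0 .$$
A round with $I_t=1$ and $\tilde y_t=y_t$ is a *jump*. The *variance term* of a run is
$$\mathcal V=\mathrm E\sum_{t=1}^T(\Lambda_tI_t+\gamma_t).$$
Within a factor of two, this is the expectation of the objective $\mathcal L$ that the schedules of [9] are designed to minimize.

Let $\mathrm E_t$ denote expectation over $\tilde y_t$ alone. The letters $c$ and $C$ denote positive constants, which are absolute unless stated otherwise.

**PROPOSITION 1.** *The following hold for every schedule.*

*(a) The probability of a mistake in round $t$ is $I_t+\gamma_t(1-I_t-1/K)$. It lies between $I_t-\gamma_t/K$ and $I_t+\gamma_t$, and it is at least $\max(\gamma_t/2,\,3I_t/4)$.*

*(b) $\mathrm E_t\xi_t=1$, and hence $\mathrm E\sum_kw_k^t=0$. If $I_t=1$, then $\xi_t=\Lambda_t$ with probability $1/\Lambda_t$, and $\xi_t=0$ otherwise. If $I_t=0$, then $|\xi_t-1|\le1$ and $\mathrm E_t|\xi_t-1|\le2\gamma_t$.*

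*(c) If $\mathcal V<\infty$, then for every $n\le T$,*
$$\mathrm E\|W^n\|^2+2\sum_{t\le n}\mathrm E\,v_t(W^{t-1})\le \mathcal E:=2\,\mathrm E\sum_{t\le T}\big(\Lambda_tI_t\|x_t\|^2+\gamma_t\big)\le2\mathcal V .$$

PROOF. We have $p_{y_t}=\gamma_t/K$ if $I_t=1$, and $p_{y_t}=1-\gamma_t+\gamma_t/K\ge1/2$ if $I_t=0$. This gives (a) and (b).

For (c), the update $\Delta=W^t-W^{t-1}$ satisfies $\mathrm E_t\langle W^{t-1},\Delta\rangle=-v_t(W^{t-1})$. Also, $\mathrm E_t\|\Delta\|^2$ equals $(1+\Lambda_t)\|x_t\|^2$ if $I_t=1$, and is at most $2\gamma_t$ otherwise. Expand $\|W^t\|^2$ and sum over $t$. ∎

Our lower bounds concern two classes of schedules.

**DEFINITION 1.** *A schedule is **blind** if $\gamma_t$ is a possibly randomized function of $T$ and of the rounds before $t$, including their instances and true labels. A schedule is **$\kappa$-steady at level $\gamma\le1/2$** if always $\gamma/\kappa\le\gamma_t\le\gamma$. A steady schedule may also depend on $x_t$.*

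All the schedules of [9] are blind.

### 3.2 Improving γ using Randomization

Let $T\ge32$, and draw the rates independently as
$$\gamma_t\sim\mathrm{Uniform}[\gamma_-,\gamma_+],\qquad \gamma_-=T^{-3/5},\quad\gamma_+=T^{-2/5}. \tag{1}$$
Put $\Lambda=K/\gamma_+\ge8$. Since $\gamma_-\le\gamma_+/2$, we have $\mathrm E\Lambda_t\le\Lambda\ln T$.

Fix a sequence and a comparator with $\|U\|\le B$, where $B\ge1$. Call round $t$ *hard* if $m_t\le1/2$, and define
$$H=\sum_{t\text{ hard}}\|x_t\|,\qquad G=\mathrm E\sum_{t\text{ hard}}(1-I_t),\qquad \beta=\Lambda B\ln T\ge3\Lambda .$$
We will show that the variance grows linearly in $H$, while the number $G$ of correctly classified hard rounds grows quadratically. The only use of the dimension is the following consequence of Welch's bound [12].

**PROPOSITION 2.** *Unit vectors $z_1,\dots,z_m\in\mathbb R^d$ satisfy $\sum_{i,j}(z_i\cdot z_j)_+^2\ge m^2/(2d^{3/2})$.*

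PROOF. We have $\sum_{i,j}(z_i\cdot z_j)^3=\|\sum_iz_i^{\otimes3}\|^2\ge0$. Therefore
$$\sum(z_i\cdot z_j)_+^2\ge\sum(z_i\cdot z_j)_+^3\ge\tfrac12\sum|z_i\cdot z_j|^3 .$$
Moreover $\sum(z_i\cdot z_j)^2=\|\sum_iz_iz_i^\top\|^2\ge m^2/d$, because that matrix has trace $m$. The power-mean inequality completes the proof. ∎

**PROPOSITION 3.** *Under schedule (1),*
$$R(U)\le B\sqrt{\mathcal E}-G/2+T^{3/5},\qquad \mathcal E\le18\beta^2+20\beta H. \tag{2}$$
*If moreover $H>\beta$ and $\Lambda\le T$, then*
$$G\ge\frac{c\,H^2}{Kd^{3/2}B^2\,T\ln^3T}-T^{3/5}. \tag{3}$$

PROOF. By Proposition 1,
$$\mathrm E\sum_tI_tm_t\le\mathrm E\langle U,W^T\rangle\le B\sqrt{\mathcal E}. \tag{4}$$
We have $I_t-\ell_t(U)\le I_tm_t-(1-I_t)\ell_t(U)$, and $\ell_t(U)\ge1/2$ on hard rounds. With Proposition 1(a), this gives the first part of (2).

Since $|m_t|\le2B\|x_t\|$, (4) also gives $\mathrm E\sum_{t\text{ not hard}}I_t\le2B\sqrt{\mathcal E}+4BH$. Hence $\mathrm E\sum_tI_t\|x_t\|^2\le2B\sqrt{\mathcal E}+5BH$. As $\gamma_t$ is independent of $I_t$,
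$$\mathcal E\le4\beta\sqrt{\mathcal E}+10\beta H+2T^{3/5}\le \mathcal E/2+9\beta^2+10\beta H .$$
This proves (2). Now assume $H>\beta$, so that $\mathcal E\le40\beta H$.

*Step 1: many hard rounds are close to being correct.* Cut time into consecutive windows of $\lfloor\Lambda\rfloor$ rounds, the last possibly shorter. There are at most $3T/\Lambda$ windows. Let $W_t^\circ$ be the classifier at the start of the window containing $t$.

Each update has expected norm at most $2$, so $\mathrm E\|W^{t-1}-W_t^\circ\|\le2\Lambda$. The function $v_t$ is $2\|x_t\|$-Lipschitz. By Proposition 1(c),
$$\sum_{t\text{ hard}}\mathrm E\,v_t(W^\circ_t)\le\mathcal E/2+4\Lambda H\le22\beta H .$$
Call a hard round *close* if $\|x_t\|\ge1/T$ and $v_t(W_t^\circ)\le48\beta\|x_t\|$. Let $H'=\sum_{t\text{ close}}\|x_t\|$. Since $H>24$,
$$\mathrm EH'\ge H-\tfrac{22}{48}H-1\ge H/2. \tag{5}$$

*Step 2: one long jump corrects a close round.* Condition on the history at the start of a window. Because the sequence is fixed, this determines the close rounds of the window.

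Call round $t$ *lucky* if the uniform draw in step 3 of Algorithm 1 takes place and returns $y_t$. The pairs $(\gamma_t,[t\text{ lucky}])$ are independent of each other and of the preceding history. Each round is lucky with probability at most $1/\Lambda$, and the jumps are exactly the lucky rounds with $I_t=1$.

Take close rounds $s<t$ of the window with $y_s=y_t$. Let $c_{st}$ be the positive part of the cosine between $x_s$ and $x_t$, and put
$$g_{st}=\frac{K\|x_s\|c_{st}}{50\beta}\le\gamma_+ .$$
Let $A_{st}$ be the event that $s$ is the only lucky round of the window and $\gamma_s\le g_{st}$.

Suppose that $A_{st}$ occurs and $I_s=1$. Apart from the addition of $\Lambda_sx_s$ to $w_{y_t}$, each round of the window changes one column by a vector of norm at most $1$. So for every $k\ne y_t$,
$$(w^{t-1}_{y_t}-w^{t-1}_k)\cdot x_t\ge\big(\Lambda_s\|x_s\|c_{st}-48\beta-\Lambda\big)\|x_t\|\ge(2\beta-\Lambda)\|x_t\|>0 .$$
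Thus $A_{st}$ implies $I_s=0$ or $I_t=0$. For a given $t$, at most one of the events $A_{st}$ occurs. Summing over all such pairs in all windows,
$$\sum_{(s,t)}[A_{st}]\le\sum_{t\text{ hard}}(1-I_t)+\Lambda\sum_{s\text{ hard}}(1-I_s)[s\text{ lucky}] .$$
The right side has expectation at most $2G$.

Since $(1-1/\Lambda)^{\Lambda-1}\ge1/e$, the conditional probability of $A_{st}$ is at least
$$\frac1e\cdot\frac{g_{st}^2-\gamma_-^2}{2K\gamma_+}=\frac1{2e\Lambda}\Big(\frac{\|x_s\|^2c_{st}^2}{2500B^2\ln^2T}-T^{-2/5}\Big).$$
This holds trivially when $g_{st}<\gamma_-$. There are at most $T\Lambda$ pairs, so
$$2eG\ge\frac{\mathrm E\sum_{(s,t)}\|x_s\|^2c_{st}^2}{5000\,\Lambda B^2\ln^2T}-\frac{T^{3/5}}2. \tag{6}$$

*Step 3: many pairs are aligned.* Group the close rounds by window, by label, and by the dyadic interval $(r/2,r]$, $r=2^{-i}$, that contains $\|x_t\|$. There are at most $N=6KT\ln T/\Lambda$ groups.

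Consider a group with $m$ members and total norm $h\le mr$. By Proposition 2, it contributes at least
$$\frac{r^2}8\Big(\frac{m^2}{2d^{3/2}}-m\Big)\ge\frac{h^2}{16d^{3/2}}-\frac m8$$
to the sum in (6). By Cauchy–Schwarz, that sum is at least $H'^2/(16d^{3/2}N)-T/8$. By (5), $\mathrm EH'^2\ge H^2/4$. Substituting in (6) and using $T/\Lambda\le T^{3/5}$ gives (3). ∎

**THEOREM 2.** *Let $T\ge32$ and $B\ge1$. On every fixed sequence in the unit ball of $\mathbb R^d$, Algorithm 1 with schedule (1) satisfies, for all $\|U\|\le B$,*
$$R(U)\le C\,K\sqrt d\,B^{8/3}\,T^{3/5}\ln^{5/3}T .$$

PROOF. If $\Lambda>T$, the claim follows from $R(U)\le T<KT^{2/5}$. If $H\le\beta$, then (2) gives $R(U)\le7B\beta+T^{3/5}$, which suffices.

Otherwise, put $D=Kd^{3/2}B^2T\ln^3T$. Proposition 3 gives
$$R(U)\le B\sqrt{40\beta H}-\frac{cH^2}{2D}+2T^{3/5}.$$
The maximum of the first two terms over $H\ge0$ is at most $C(B^2\beta)^{2/3}D^{1/3}$. Substituting $\beta=KBT^{2/5}\ln T$ gives the stated bound. ∎

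**Remark I:** The schedule uses neither $B$ nor $d$. Restarting on epochs of doubling length removes the need to know $T$, at the cost of a constant factor.

### 3.3 Bounding Blind γ using Label Noise

We now show that the quadratic gain in (3) is all that a blind schedule can obtain, unless its variance term is very large.

Let $0<\epsilon\le1/2$ and $0<q\le1/16$. Let $e_1,e_2,e_3$ be the standard basis of $\mathbb R^3$, and put $f=(1-\epsilon)e_1+\epsilon e_2$. The distribution $\mathcal D$ is as follows.

| type | example | probability |
|---|---|---|
| easy | $(e_3,1)$ | $3/4$ |
| tilted | $(f,1)$ | $1/8$ |
| plain | $(e_1,1)$ | $1/8-q$ |
| noisy | $(e_1,2)$ | $q$ |

The comparator has $u_1=(1,1,1)$ and $u_k=0$ for $k\ge2$. Its hinge loss is $2$ on noisy examples and $0$ on the others.

Roughly, each noisy example costs the learner one mistake at once and another when its update is undone. These two mistakes match the hinge loss. A tilted example undoes only a fraction $1-\epsilon$ of an update, so every mistake on it adds $\epsilon$ to the regret.

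Let $R^*$ be the largest value of $R(U)$ over fixed sequences of $T$ examples of these four types. The all-easy sequence shows that $R^*\ge0$.

In this subsection, expectations and $\mathcal V$ refer to a run on $T$ independent draws from $\mathcal D$. For a given $n$, let $N_{\rm plain}$, $N_{\rm tilt}$ and $N_{\rm noise}$ be the expected numbers of rounds $t\le n$ of each type with $I_t=1$. Let $\Gamma=\mathrm E\sum_{t\le n}\gamma_t$.

**PROPOSITION 4.** *Let $T\ge2$. For every blind schedule with $\mathcal V<\infty$, there is an $n\in[T/2,T]$ such that*
$$N_{\rm noise}\ge qT/2-16q(R^*+2qT), \tag{7}$$
$$\Gamma/4+\epsilon N_{\rm tilt}\le3R^*+48\mathcal V/T+64q^2T, \tag{8}$$
$$N_{\rm noise}\le C\Big(1+N_{\rm tilt}+\sqrt{\mathcal V}+\big(1+q^2\epsilon^2T/K\big)\Gamma\Big). \tag{9}$$

PROOF. Let $\bar v_n=\mathrm E\max_k(w_k^n-w_1^n)\cdot e_1$. Plain examples have probability at least $1/16$, so Proposition 1(c) gives $\sum_{n<T}\bar v_n\le16\mathcal V$. Choose $n\in[T/2,T-1]$ with $\bar v_n\le48\mathcal V/T$. Since $\mathrm E\sum_kw_k^n=0$,
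$$\mathrm E\,w_1^n\cdot e_1\ge-\bar v_n\ge-48\mathcal V/T. \tag{10}$$

*Proof of (7) and (8).* Follow $n$ random examples by $T-n$ easy ones. The padding cannot lower the regret, so the expected regret of the first $n$ rounds is at most $R^*$.

The type of example $t$ is independent of $(W^{t-1},\gamma_t)$, because the schedule is blind. The mistake probability is at least $\gamma_t/2$ on easy rounds and at least $I_t-\gamma_t/2$ on the others. Hence
$$R^*\ge\Gamma/4+N_{\rm plain}+N_{\rm tilt}+N_{\rm noise}-2qn. \tag{11}$$
In particular, $N_{\rm plain}\le R^*+2qT$.

Let $N'\le N_{\rm noise}$ be the expected number of noisy rounds $t\le n$ with $\hat y_t=1$. Plain and noisy examples share an instance, so
$$N'=qn-\frac{qN_{\rm plain}}{1/8-q}\ge qn-16q(R^*+2qT).$$
This gives (7). Summing the expected updates of $w_1$ gives
$$\mathrm E\,w_1^n\cdot e_1=N_{\rm plain}+(1-\epsilon)N_{\rm tilt}-N'.$$
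Together with (10) and (11), this yields
$$R^*\ge\Gamma/4+\epsilon N_{\rm tilt}-48\mathcal V/T-2(qn-N').$$
Inserting the bound on $N'$ and using $q\le1/16$ proves (8).

*Proof of (9).* Let $N''$ be the expected number of plain rounds $t\le n$ with $\hat y_t=2$. Summing the expected updates of $w_2$ gives $\mathrm E\,w_2^n\cdot e_1\ge N_{\rm noise}-N''-N_{\rm tilt}$. By Proposition 1(c),
$$N_{\rm noise}\le N''+N_{\rm tilt}+\sqrt{2\mathcal V}. \tag{12}$$

To bound $N''$, let $g=(w_2-w_1)\cdot e_1$ and $\Phi=(g+1)_+$. Initially $\Phi=1$, and it changes as follows.

- A plain round with $\hat y_t=2$ starts with $g\ge0$ and lowers $\Phi$ by at least $1$.
- No round with label $1$ and $I_t=1$ raises $\Phi$.
- A round with $I_t=0$ changes $\Phi$ by at most $2\gamma_t$ in expected absolute value.
- A noisy round with $I_t=1$ replaces $g$ by $g+[\hat y_t=1]+\xi_t$.

In the last case, let $j_t^0\le1$ be the increase of $\Phi$ without a jump, and $j_t\le\Lambda_t+1$ its increase with a jump. If $j_t^0>0$, then $j_t=j_t^0+\Lambda_t$. So $j_t^0\le j_t/\Lambda_t$ always, and the expected increase is at most $2j_t/\Lambda_t$. Let $J$ be the expected sum of $j_t/\Lambda_t$ over these rounds up to time $n$. Since $\Phi\ge0$,
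$$N''\le1+2\Gamma+2J. \tag{13}$$

To bound $J$, consider
$$\Psi=\big((w_2-w_1)\cdot f\big)_+=(1-\epsilon)(g-\vartheta)_+,\qquad \vartheta=\frac{\epsilon}{1-\epsilon}(w_1-w_2)\cdot e_2 .$$
Only tilted rounds change $\vartheta$. By Proposition 1(b), $\mathrm E|\vartheta|\le4\epsilon^2(N_{\rm tilt}+\Gamma)$ at every time up to $n$. With $\theta=q\epsilon^2T$, Markov's inequality gives
$$\Pr(\vartheta>\theta)\le\frac{4(N_{\rm tilt}+\Gamma)}{qT}.$$

A noisy jump made while $\vartheta\le\theta$ raises $\Psi$ by at least $(j_t-\theta-1)/2$. By blindness, the expected number of noisy jumps up to time $n$ is at most $q\Gamma/K$. Since $j_t/\Lambda_t\le2$, the rounds with $\vartheta>\theta$ contribute at most $8(N_{\rm tilt}+\Gamma)$ to $J$. So the expected sum of the increases of $\Psi$ is at least
$$\tfrac12\big(J-8(N_{\rm tilt}+\Gamma)-(\theta+1)q\Gamma/K\big).$$

On the other hand, $\Psi$ can decrease only in a round that starts with $\Psi>0$, and then by at most $2$ in expectation. In such a round a tilted example would be misclassified. So the expected sum of the decreases is at most $16N_{\rm tilt}$. Finally, $\Psi$ starts at $0$, and its expectation at time $n$ is at most $2\sqrt{\mathcal V}$. Therefore
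$$J\le4\sqrt{\mathcal V}+40N_{\rm tilt}+8\Gamma+(\theta+1)q\Gamma/K .$$
With (12) and (13), this proves (9). ∎

**THEOREM 3.** *There are constants $c_0,c,C>0$ with the following property. Let $T\ge CK$, $\epsilon=(K/T)^{1/5}$ and $q=c_0\epsilon$. Then every blind schedule satisfies*
$$R^*+\mathcal V/T\ \ge\ c\,K^{2/5}T^{3/5}.$$

PROOF. Take $c_0\le1/192$, and suppose that $R^*+\mathcal V/T\le c_0^2q^2T$. Then (7) gives $N_{\rm noise}\ge qT/4$, and (8) gives $\Gamma/4+\epsilon N_{\rm tilt}\le112q^2T$. Since $1+q^2\epsilon^2T/K\le2/\epsilon$, we obtain
$$N_{\rm tilt}\le112c_0qT,\qquad \sqrt{\mathcal V}\le c_0qT,\qquad \big(1+q^2\epsilon^2T/K\big)\Gamma\le896c_0qT .$$
Now (9) gives $qT/4\le C'(1+c_0qT)$, where $C'$ does not depend on $c_0$. This is false once $c_0$ is small enough and $T$ is large enough, because $qT\ge c_0T^{4/5}$. Hence $R^*+\mathcal V/T>c_0^4\epsilon^2T=c_0^4K^{2/5}T^{3/5}$. ∎

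**COROLLARY 4.** *There are constants $c_1,C_1>0$ with the following property. Let $T\ge C_1K$, and suppose that a blind schedule satisfies one of these conditions:*

*(i) $\mathcal V\le c_1K^{2/5}T^{8/5}$ on every fixed sequence;*

*(ii) $\gamma_t\ge C_1(K/T)^{4/5}$ in every round.*

*Then $R(U)\ge c_1K^{2/5}T^{3/5}$ for some fixed sequence in $\mathbb R^3$ and some $U$ with $\|U\|=\sqrt3$.*

PROOF. Case (i) is immediate from Theorem 3. In case (ii), we may assume $R^*\le qT$, since otherwise we are done. By Proposition 1(a),
$$\mathrm E\sum_{t\le T}I_t\le\tfrac43(R^*+2qT)\le4qT .$$
Hence $\mathcal V/T\le4c_0\epsilon^2T/C_1+1/2$. For large $C_1$, this is at most half of the bound in Theorem 3. ∎

Schedule (1) is blind and satisfies (ii) for large $T$. So for fixed $K$, $d\ge3$ and $B\ge\sqrt3$, the best worst-case regret of a blind schedule satisfying (ii) is $T^{3/5}$, up to logarithmic factors.

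**Remark II:** The $O(T^{2/3})$ guarantees of [9] are proved by showing $\mathcal V=O(T^{4/3})$, which is well within condition (i). Some such condition is necessary, at least for $K=2$. With two classes and a negligible rate, $w_1-w_2$ follows the binary Perceptron, whose regret is $O(\sqrt T)$.

### 3.4 Bounding Steady γ using a Growing Offset

Against a steady schedule, the noisy examples can be frequent and still almost never be classified correctly. The construction turns the learner's own jumps into a large weight on the third coordinate. It then uses this weight to keep the noisy examples on the wrong side.

Fix a $\kappa$-steady schedule at level $\gamma$, and put $\Lambda=K/\gamma$, so that $\Lambda\le\Lambda_t\le\kappa\Lambda$. Define
$$\nu_1=\frac1{640},\quad \nu_2=\frac{\nu_1}{1536\kappa},\quad \eta=\frac{\nu_2}{16},\quad h=\frac{32\kappa\Lambda\ln T}{\eta},\quad t_0=\Big\lceil\frac{4h}\eta\Big\rceil,$$
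$$\delta^2=\frac{\eta^2\Lambda}{2^{13}h},\qquad \epsilon_t=\frac18\sqrt{\frac{\Lambda}{\max(t,t_0)}},\qquad \epsilon'_t=\frac\eta8\,\epsilon_t\,[t>t_0].$$
Assume $T\ge\max(3,K,t_0)$. Examples are drawn independently from the following table, where $\sigma$ is a uniform random sign.

| type | instance | label | probability |
|---|---|---|---|
| plain | $(\delta,0,0)$ | 1 | $27/32$ |
| side | $(\delta,\sigma,0)$ | 1 | $1/64$ |
| tilted | $(\delta(1-\epsilon_t),\sigma,\epsilon_t)$ | 1 | $1/64$ |
| noisy | $(\delta,0,\epsilon'_t)$ | 2 | $1/8$ |

These instances have norm at most $2$. Halving all of them and doubling the comparator changes no prediction and no loss, so we work with them as written.

For $k\ge2$, write $w_1-w_k=(\delta a_k,b_k,z_k)$.

**PROPOSITION 5.** *With probability at least $1-4/T$, the following hold for all $k\ge2$.*

*(a) $a_k^t\ge-2h$ for all $t\le T$.*

*(b) $z_k^t\ge\frac\eta{16}\sqrt{\Lambda t}$ for all $t_0\le t\le T$.*

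*(c) Every noisy round after $t_0$ has $\hat y_t=1$.*

PROOF. The proof is a drift argument in the style of [6]. The *drift* of a process in round $t$ is its expected increment given the first $t-1$ rounds.

Round $t$ adds $\zeta_kx_t$ to $w_1-w_k$, where
$$\zeta_k=\xi_t\big([y_t=1]-[y_t=k]\big)-[\hat y_t=1]+[\hat y_t=k],\qquad |\zeta_k|\le\xi_t+1 .$$
If $y_t=1$, then $I_t\le\mathrm E_t\zeta_k\le2I_t$. If $y_t=2$, then $\mathrm E_t\zeta_k\ge-2$ and $\mathrm E_t\zeta_2\le-2[\hat y_t=1]$.

Define
$$V=\max_{k\ge2}\big(|b_k|-\delta^2(a_k)_+\big),\qquad \phi=\min\big\{(V-\Lambda/4)_+,\ \Lambda/4\big\},$$
$$X_t=\sum_{s\le t,\ s\text{ tilted}}\big(\xi_s-[\hat y_s=1]\big),\qquad F=X+\nu_1\phi-\nu_2a_2,\qquad S_t=\sum_{s\le t}(\xi_s+1).$$

*Step 1: concentration.* Each of the $K+1$ processes $a_2,\dots,a_K,F,S$ starts at $0$. Its increments are at most $2(\xi_t+1)\le4\kappa\Lambda$ in absolute value, and their conditional second moment is at most $8\kappa\Lambda$.

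Put $\mu=\eta/(8\kappa\Lambda)$. Since $e^u\le1+u+u^2$ for $|u|\le1$, each centered increment $Y$ satisfies $\mathrm Ee^{\pm\mu Y}\le e^{\mu\eta}$, conditionally on the past. Also $e^{-\mu h}=T^{-4}$.

Markov's inequality and a union bound now give an event of probability at least $1-4/T$ with the following property. Over every interval $(s,t]$, the change of each process differs from the sum of its drifts by at most $\eta(t-s)+h$. We work on this event from now on.

*Step 2: proof of (a).* If $a_k<0$, a plain example is misclassified, so the drift of $a_k$ is at least $27/32-2/8>\eta$. The step on which $a_k$ becomes negative takes it no lower than $-(\kappa\Lambda+1)\ge-h$. While it stays negative, it loses at most a further $h$.

*Step 3: an upper bound on $z_k$.* The drift of $S$ is $2$, so $S_t\le4t$ for $t\ge t_0$. Let $\Sigma_t=\sum_{s\le t}\epsilon_s$. For $t\ge t_0$,
$$\tfrac18\sqrt{\Lambda t}\le\Sigma_t\le\tfrac14\sqrt{\Lambda t}.$$
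The sequence $\epsilon_s$ is nonincreasing, and constant up to $t_0$. Summation by parts therefore gives
$$\sum_{s\le t}\epsilon_s(\xi_s+1)\le4\Sigma_{\max(t,t_0)}. \tag{14}$$
Consequently $\epsilon_{t+1}|z_k^t|\le\Lambda/8$ at all times.

*Step 4: the drift of $F$.* Call a state *active* if some $a_k<0$, and *excited* if $V>\Lambda/4$.

The drift of $X$ is the probability of drawing a misclassified tilted example. In an excited state, take the $k$ attaining $V$ and a sign with $\sigma b_k=-|b_k|$. By Step 3, the tilted example with this sign has $(w_1-w_k)\cdot x\le-V+\Lambda/8<0$. Thus
$$\operatorname{drift}X\ge\tfrac1{128}[\text{excited}]. \tag{15}$$

The drift of $\phi$ is always at least $-4$. In a state that is not excited, $\phi=0$ and so $\phi$ cannot decrease.

Suppose the state is active and not excited, and take $k$ with $a_k<0$. Then $|b_k|\le\Lambda/4$, and a side example with $\sigma b_k\le0$ is misclassified. With probability at least $1/(128\kappa\Lambda)$, such an example is drawn and a jump occurs. In that case $\zeta_k\ge\Lambda$, and afterwards $V\ge(1-\delta^2)\zeta_k-\Lambda/4\ge\Lambda/2$. So $\phi$ rises to $\Lambda/4$. Thus
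$$\operatorname{drift}\phi\ge\tfrac1{512\kappa}[\text{active}]-5[\text{excited}]. \tag{16}$$

Now consider a round $t$ such that either $t\le t_0$ or all $z_k^{t-1}\ge0$. If the state is not active, then plain and noisy instances both receive $\hat y_t=1$. The drift of $a_2$ is then at most $2/32-2/8=-3/16$. In every state it is at most $2$. Thus
$$\operatorname{drift}a_2\le3[\text{active}]-\tfrac3{16}. \tag{17}$$
By the choice of $\nu_1$ and $\nu_2$, (15)–(17) show that the drift of $F$ in such a round is at least $3\nu_2/16=3\eta$.

*Step 5: proof of (b).* We use induction on $t\ge t_0$. If (b) holds at the times $t_0,\dots,t-1$, then Step 4 applies to all rounds up to $t$. For $t_0\le s\le t$, Step 1 and (a) give
$$X_s=F_s-\nu_1\phi_s+\nu_2a_2^s\ge2\eta s-4h\ge\eta s .$$
A tilted round $s$ raises $z_k$ by at least $\epsilon_s(X_s-X_{s-1})$. A noisy round lowers it by at most $\frac\eta8\epsilon_s(\xi_s+1)$, and the other rounds leave it unchanged. Summation by parts and (14) give
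$$z_k^t\ge\eta\Sigma_t-\tfrac\eta2\Sigma_t\ge\tfrac\eta{16}\sqrt{\Lambda t}.$$

*Step 6: proof of (c).* For a noisy example in round $t+1>t_0$, (a) and (b) give
$$(w_1^t-w_k^t)\cdot x=\delta^2a_k^t+\epsilon'_{t+1}z_k^t\ge-\frac{\eta^2\Lambda}{2^{12}}+\frac{\eta^2\Lambda}{2^{11}}>0 .\qquad∎$$

**THEOREM 5.** *For every $\kappa\ge1$ there are $c,C>0$, depending only on $\kappa$, with the following property. Let $T\ge3$, and consider a $\kappa$-steady schedule at level $\gamma\ge CK\ln^2T/T$. There are a fixed sequence in the unit ball of $\mathbb R^3$ and a comparator with $\|U\|\le C\sqrt{\ln T}$ such that*
$$R(U)\ge c\max\Big\{\gamma T,\ \sqrt{KT/\gamma}\Big\}\ge c\,K^{1/3}T^{2/3}.$$

PROOF. For large $C$, the hypothesis implies $T\ge\max(8,K,t_0)$. Use the construction above, with $u_1=(1/\delta,0,1)$ and $u_k=0$ for $k\ge2$. Note that $1/\delta^2=2^{18}\kappa\ln T/\eta^3$.

Examples with label $1$ have $u_1\cdot x_t=1$ and hinge loss $0$. Noisy examples have $u_1\cdot x_t=1+\epsilon_t'$ and hinge loss $2+\epsilon_t'$. Checking each case gives
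$$I_t-\ell_t(U)\ge\mathrm E_t\big[u_1\cdot(w_1^t-w_1^{t-1})\big]-3\,[t\text{ noisy},\ \hat y_t\ne1].$$
By Proposition 5(c), the indicators sum to at most $t_0+4$ in expectation.

Since $\mathrm E\sum_kw_k^T=0$,
$$\mathrm E\,u_1\cdot w_1^T=\frac1K\sum_{k\ge2}\mathrm E\big(a_k^T+z_k^T\big).$$
On the event of Proposition 5, $a_k^T+z_k^T\ge\frac\eta{16}\sqrt{\Lambda T}-2h$. Off that event, it is at least $-2T(\kappa\Lambda+1)$. By Proposition 1(a), the regret averaged over the random sequence is therefore at least
$$\tfrac{\eta}{64}\sqrt{\Lambda T}-C'\Lambda\ln T-\gamma T,$$
where $C'$ depends only on $\kappa$. Some fixed sequence attains this average. For large $C$, the middle term is at most a quarter of the first.

If $\gamma T\le\frac\eta{256}\sqrt{\Lambda T}$, this sequence proves the theorem. Otherwise, repeat the example $(e_1,1)$ with $u_1=e_1$ and all other columns zero. The hinge loss is then zero, and Proposition 1(a) gives $R(U)\ge\gamma T/(2\kappa)$, which proves the theorem in this case.

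The last inequality of the statement holds because $(\gamma T)^{1/3}(\sqrt{KT/\gamma})^{2/3}=K^{1/3}T^{2/3}$. ∎

## 4. WORST CASE OF THE LEARNED SCHEDULES

We now apply Theorem 5 to the schedules of [9]. They are built from $\tau_i=1-[\hat y_i=\tilde y_i=y_i]$ and $\mu_i=2(1-\tau_i)$. With $A_t=\sum_{i<t}\tau_i$ and $Z_t=\sum_{i<t}(1+\mu_i)$, the three schedules are
$$\gamma_t=\frac{\omega_2'(Z_t)}{2\omega_1'(A_t)},\qquad \gamma_t=\frac{\omega_2'(Z_t)}{2L},\qquad \gamma_t=\frac{\omega_2'(t)}{2\omega_1'(A_t)} .$$
Here $\omega_1'\ge\omega_2'$, and $L$ is the Lipschitz constant of $\omega_2$.

The corollaries and experiments of [9] use the power support functions $\omega_i(z)=(1+z)^{\lambda_i}$. Since $t-1\le Z_t\le3(t-1)$, all three schedules then satisfy, up to constant factors,
$$\gamma_t\asymp(1+A_t)^{1-\lambda_1}\,t^{\lambda_2-1},\qquad 0<\lambda_2\le\lambda_1\le1, \tag{18}$$
with $\lambda_1=1$ for the second schedule. The family (18) also contains the rates $\gamma_t\asymp t^{-\alpha}$ for $0\le\alpha<1$.

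**COROLLARY 6.** *Fix $K$ and a schedule satisfying (18), and let $\alpha=\lambda_1-\lambda_2$. For all large $T$, there are a fixed sequence in the unit ball of $\mathbb R^3$ and a comparator of norm $O(\sqrt{\ln T})$ such that*
$$R(U)=\Omega\big(T^{\max\{1-\alpha,\ (1+\alpha)/2\}}\big)=\Omega(T^{2/3}).$$

PROOF. Begin with $\lceil\rho T\rceil$ copies of the example $(0,2)$, where $\rho\le1/2$. In these rounds $W$ stays at zero, $\hat y_t=1$, $\tau_t=1$, and every comparator has hinge loss $1$. So $\gamma_t\asymp t^{-\alpha}$ there, and the prefix contributes at least $-C(\rho T)^{1-\alpha}$ to the regret.

In all later rounds, (18) gives
$$c\,\rho^{1-\lambda_1}T^{-\alpha}\le\gamma_t\le C\rho^{\lambda_2-1}T^{-\alpha}.$$
Here $c$ and $C$ depend on the schedule but not on $\rho$.

If $\alpha>1/3$, take $\rho=1/2$ and apply Theorem 5 to the remaining rounds. They contribute $\Omega(T^{(1+\alpha)/2})$, which dominates the prefix.

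If $\alpha\le1/3$, continue with copies of $(e_1,1)$, using a comparator with zero loss on them. The total regret is at least $(c'\rho^{1-\lambda_1}-C\rho^{1-\alpha})T^{1-\alpha}$. Since $1-\lambda_1<1-\alpha$, the coefficient is positive for a small constant $\rho$. ∎

These are exactly the exponents in Corollaries 4, 6 and 8 of [9]. Those upper bounds are linear in $\|U\|$, so their dependence on $T$ is tight up to a factor $\sqrt{\ln T}$.

The experiments in [9] take all support exponents equal to $0.1$. For the first and third schedules this means $\alpha=0$, so their worst-case regret is linear. For the second it means $\alpha=0.9$ and regret $\Omega(T^{0.95})$. On the same sequences and comparators, schedule (1) has regret $\tilde O(T^{3/5})$ by Theorem 2. These are asymptotic worst-case statements. They do not contradict the empirical findings of [9], and we have run no experiments.

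## 5. CONCLUSION

We have determined how far the exploration rate alone can take Banditron on fixed sequences in fixed dimension $d\ge3$, for blind schedules with rates above $C(K/T)^{4/5}$. The optimal regret exponent is $3/5$, and it is attained by a random rate that ignores the data. The performance-driven schedules of [9] with power support functions do not get below $2/3$.

Three questions remain open. We do not know whether the variance term in Theorem 3 can be removed when $K\ge3$. We do not know whether the factor $\sqrt d$ in Theorem 2 is necessary. Finally, our lower bounds do not cover schedules that both use the current instance and vary by more than a constant factor.
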